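# When Is the Nonlinear Lagrangian a Sum of Squares?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonlinear Lagrangian of Goh and Yang is a weighted Chebyshev norm of the cost and constraint functions, the limit of weighted Minkowski norms of order $p$. It removes the duality gap, but checking a dual bound is again a global optimization problem. We ask whether, for polynomial data, the Minkowski Lagrangian proves its own bounds by being a sum of squares, with constant multipliers only.

For jointly coercive and suitably translated data, we show that every positive strict lower bound is proved in this way, and that the sum-of-squares relaxation of the Minkowski Lagrangian has error $O(p^{-2})$. Unless the weights are Kuhn–Tucker multipliers, nonnegativity at exponent $p$ implies a sum-of-squares decomposition at every even exponent beyond $p+C$, where $C$ depends only on the problem and the weights. At a unique nondegenerate solution, the resulting semidefinite duals converge exponentially, and finitely if all constraints are active. Without coercivity, a decomposition may fail to exist for every $p$, however large.

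**Key Words.** Nonlinear Lagrangian, Minkowski norm, polynomial optimization, sums of squares, zero duality gap.

## 1. Introduction

Let $f_0,f_1,\dots,f_m$, $m\ge1$, be real polynomials on $\mathbb R^n$. We study the problem

$$(\mathrm P_0)\qquad \inf_{x\in\mathbb R^n} f_0(x),\qquad\text{s.t. } f_i(x)\le\theta_i,\quad i=1,\dots,m .$$

Let $v$ be its optimal value. Let $w(y)$ be the optimal value when $\theta=(\theta_1,\dots,\theta_m)$ is replaced by $y$. Except in Example 5.4, two assumptions are in force throughout.

**(A1)** $\max_{0\le i\le m}|f_i(x)|\to\infty$ as $\|x\|\to\infty$.

**(A2)** Problem $\mathrm P_0$ has a solution, the numbers $v,\theta_1,\dots,\theta_m$ are positive, and $f_i(x^*)>-\theta_i$, $i=1,\dots,m$, at every solution $x^*$.

Assumption (A1) holds if $f_0$ is coercive, or if the constraints include a ball or a box. Assumption (A2) is a normalization. If the solution set is nonempty and bounded, it is achieved by adding one large constant to all the $f_i$ and $\theta_i$. No constraint qualification is assumed, so an equation may be entered as two inequalities.

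Goh and Yang (Ref. 1) treat a trial value $\theta_0>0$ of the cost as one more right-hand side and minimize a weighted Chebyshev norm:

$$\psi(\theta_0)=\inf_x\max_{0\le i\le m}|f_i(x)|/\theta_i .$$

We have inserted absolute values, which change nothing for nonnegative data. The infimum is attained by (A1), and (A2) then gives their criterion

$$\theta_0<v\iff\psi(\theta_0)>1. \tag{1}$$

As they point out, the minimax problem in (1) remains hard. Thus (1) does not supply a lower bound on $v$ that can be checked.

They also observe that the Chebyshev norm is a limit of Minkowski norms. Let $\Lambda$ be the set of vectors $(\lambda_0,\dots,\lambda_m)$ with positive entries summing to 1. For $\lambda\in\Lambda$ and a positive even integer $p$, the Minkowski version of (1) is a test on the sign of the polynomial

$$G_p(x)=G_p(x;\theta_0,\lambda)=\sum_{i=0}^m\lambda_i\,[f_i(x)/\theta_i]^p-1. \tag{2}$$

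Up to a positive factor and an additive constant, this is the $p$th power Lagrangian of Li (Ref. 2). If $\theta_0<v$, then $G_p$ is positive for large $p$. Our question is whether this same polynomial becomes a sum of squares, and how much larger $p$ must be for that to happen. Under (A1) and (A2), the answers are as follows.

(i) For $0<\theta_0<v$ and equal weights, $G_p$ is a sum of squares once $p\ge\log(m+1)/\log\psi(\theta_0)+C$. Here $C$ is independent of $\theta_0$, and the factor $\log(m+1)$ cannot be reduced in general.

(ii) Unless $\lambda$ is a vector of Kuhn–Tucker multipliers at a solution, the least exponent giving a sum of squares exceeds the least exponent giving nonnegativity by a bounded amount, uniformly in $\theta_0$.

(iii) Suppose that $\lambda$ is such a vector, the solution is unique, and the second-order sufficient condition holds for $\lambda$. Then $G_p$ is a sum of squares for large $p$ even at $\theta_0=v$.

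(iv) If $n\le2$, nonnegativity at one exponent always implies a sum of squares at some larger exponent. This is false for $n=3$.

The usual certificates for $\mathrm P_0$, due to Putinar and Lasserre (Refs. 3–4), attach an unknown polynomial multiplier to each constraint. Their finite convergence at nondegenerate solutions is proved in Ref. 5, and recent degree bounds appear in Refs. 6–8. In Ref. 9, the multipliers are reduced to univariate polynomials in the constraint functions, except for that of an added ball constraint. In Ref. 10, a single sum-of-squares condition suffices, at the price of $m+3$ extra variables and a denominator. The polynomial (2) has no polynomial multiplier, extra variable, or denominator.

The closest result known to us is that of Lasserre and Netzer (Ref. 11): if $h\ge0$ on $[-1,1]^n$ and $\epsilon>0$, then $h+\epsilon(1+\sum_jx_j^p)$ is a sum of squares for large even $p$. Their compactness argument gives no rate. A polynomial degree bound for a related perturbation on $\mathbb R^n$ is obtained in Ref. 12. Scheiderer (Ref. 13) showed that high odd powers of a positive definite form are sums of squares. What is added here is the treatment of general constraints, the determination of the exponent up to an additive constant, and exactness with no perturbation.

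Section 2 proves the basic error estimate, and Section 3 derives (i) and (ii) from it. Section 4 introduces a semidefinite dual problem and proves (iii) and the positive part of (iv). Section 5 gives examples, and Section 6 lists what is left open.

## 2. Minkowski Lagrangian and Its Sum-of-Squares Bound

The letters $p,q$ always denote positive even integers. Let $\Sigma$ be the cone of sums of squares in $\mathbb R[x]$, and write $a\preceq b$ if $b-a\in\Sigma$. Such inequalities can be added, and multiplied by elements of $\Sigma$. We use five classical facts; see Ref. 14 for (F2) and Ref. 15 for the others.

**(F1)** If univariate polynomials satisfy $Q_1\le Q_2$ on $\mathbb R$, then $Q_1(a)\preceq Q_2(a)$ for every $a\in\mathbb R[x]$.

**(F2)** (Hurwitz) For even $k$, $\pm a_1\cdots a_k\preceq(a_1^k+\dots+a_k^k)/k$. By expansion, $(a_1+\dots+a_N)^k\preceq N^{k-1}\sum_i a_i^k$.

**(F3)** (Krivine–Stengle) If $h>0$ on $\mathbb R^n$, then $\sigma'h=1+\sigma$ for some $\sigma,\sigma'\in\Sigma$.

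**(F4)** If $h\notin\Sigma$, some linear functional on $\mathbb R[x]$ is nonnegative on $\Sigma$ and negative at $h$.

**(F5)** (Schmüdgen) If $\{a\ge0\}$ is compact and $h>0$ on it, then $h\in\Sigma+a\Sigma$.

**Definition 2.1.** For $e\in\operatorname{int}\mathbb R^{m+1}_+$, the Minkowski Lagrangian is

$$\mathscr L_p(x,e)=\Big\{\sum_{i=0}^m[f_i(x)/e_i]^p\Big\}^{1/p}.$$

Its minimum and its sum-of-squares bound are

$$\gamma_p(e)=\min_x\mathscr L_p(x,e),\qquad \gamma_p^\Sigma(e)=\sup\{t\ge0:\ \mathscr L_p(\cdot,e)^p-t^p\in\Sigma\}.$$

Passing from the Chebyshev norm to the Minkowski norm can change the minimum by an amount of order $1/p$. We shall show that passing from $\gamma_p$ to $\gamma_p^\Sigma$ costs only $O(1/p^2)$. Three lemmas are needed. The first is Wörmann's argument in the noncompact form due to Marshall (Ref. 16), and we include the proof.

**Lemma 2.1.** Let $F\in\Sigma$ satisfy $F(x)\to\infty$ as $\|x\|\to\infty$. For every polynomial $a$, there exist $A>0$ and a positive even $s$ such that $\pm a\preceq A(1+F)^s$.

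**Proof.** Let $T\supset\Sigma$ be closed under sums and products. Let $B(T)$ be the set of polynomials $a$ such that $A(1+F)^s\pm a\in T$ for some $A,s$. The identity

$$2(uu'\pm aa')=(u+a)(u'\pm a')+(u-a)(u'\mp a')$$

shows that $B(T)$ is a subalgebra. Since $\pm x_j\preceq1+\|x\|^2$, it equals $\mathbb R[x]$ as soon as it contains $\|x\|^2$.

For large $r$, the function $r\mapsto\sup\{\|x\|^2:F(x)\le r\}$ is finite, nondecreasing, and semialgebraic, so it grows at most polynomially. Hence $h=u-\|x\|^2>0$ on $\mathbb R^n$ for some $u=A(1+F)^s$. Put $T=\Sigma+h\Sigma$, so that $B(T)=\mathbb R[x]$. With $\sigma,\sigma'$ from (F3), we have $(1+\sigma)h=\sigma'h^2$, and therefore $(1+\sigma)T\subset\Sigma$.

Choose $u_1=A_1(1+F)^{s_1}$ with $u_1-\sigma\in T$. Adding $(u_1/2-\sigma)^2$ to $(1+\sigma)(u_1-\sigma)\in\Sigma$ gives $1+\sigma\preceq(1+u_1/2)^2$. Thus

$$\|x\|^2\preceq(1+\sigma)\|x\|^2\preceq(1+\sigma)u\preceq(1+u_1/2)^2u,$$

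and so $B(\Sigma)=\mathbb R[x]$. □

The second lemma is a one-sided version of the approximation of $z^p$ by Newman and Rivlin (Ref. 17). Below, $T_j$ is the Chebyshev polynomial of degree $j$.

**Lemma 2.2.** Let $k\le p$ be positive and even, and suppose that $\eta=2p^2\exp(-k^2/(2p))\le1$. There is a univariate polynomial $Q$ such that, for all $z\in\mathbb R$ and $|a|\le1$,

$$a^p+pa^{p-1}(z-a)\le Q(z)\le z^p+2\eta(1+z^2), \tag{3}$$

$$|Q(z)|\le3\max\{1,(2z)^k\}. \tag{4}$$

**Proof.** Let $N$ be the absolute value of a sum of $p$ independent uniform random signs. Then $N$ is even, $\mathbb EN^2=p$, and $z^p=\mathbb E\,T_N(z)$. Hoeffding's inequality gives $\Pr(N>k)\le\eta/p^2$. Put

$$Q_0=\mathbb E\,T_{\min\{N,k\}},\qquad Q=Q_0+\eta(1+z^2).$$

On $[-1,1]$, we have $|Q_0|\le1$ and $|Q_0-z^p|\le\eta$. Since $z^p$ lies above its tangents, (3) and (4) hold there.

For $z\ge1$, the numbers $T_j(z)$ are nondecreasing in $j$, and $1+j^2(z-1)\le T_j(z)\le(2z)^j$. Also, $\mathbb E\min\{N,k\}^2\ge p-\eta$. Hence

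$$1+(p-\eta)(z-1)\le Q_0(z)\le\min\{z^p,(2z)^k\}.$$

The left side of (3) is at most $1+p(z-1)$ for such $z$, so (3) and (4) hold again. The case $z\le-1$ follows by symmetry. □

The third lemma modifies the Jackson kernel, used for the hypercube in Ref. 18, so that it is nonnegative on the whole line. Fix an even $d\ge2$ with $d\ge\deg f_i$ for all $i$, and put $\Delta(u)=u^2+u^d$. Let $\nu$ be the distribution of $\cos\beta$ for a uniform angle $\beta$.

**Lemma 2.3.** For every positive even $k$, there is a polynomial $K(u,y)$ such that $K(\cdot,y)$ is nonzero and nonnegative on $\mathbb R$ for each $y\in[-1,1]$. Moreover, for all $u\in\mathbb R$,

$$\int K(u,y)\,d\nu(y)=1+(k+1)(2u)^k, \tag{5}$$

$$\int K(u,y)\Delta(u-y)\,d\nu(y)\le Ck^{-2}+Ck\,[(2u)^k+(2u)^{k+d}], \tag{6}$$

where $C$ depends only on $d$.

**Proof.** The even trigonometric polynomial

$$J(\alpha)=\frac2{k+2}\Big|\sum_{j=0}^k\sin\frac{(j+1)\pi}{k+2}\,\exp(\mathrm ij\alpha)\Big|^2$$

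satisfies $0\le J\le k+1$. Its mean is 1, and the mean of $J(\alpha)\cos\alpha$ is $\cos(\pi/(k+2))$. Define a polynomial $K_0$, of degree at most $k$ in each variable, by

$$K_0(\cos\alpha,\cos\beta)=[J(\alpha-\beta)+J(\alpha+\beta)]/2 .$$

Then $\int K_0(u,y)\,d\nu(y)=1$ identically. Since $(\cos\alpha-\cos\beta)^2\le2-2\cos(\alpha\pm\beta)$,

$$\int K_0(u,y)(u-y)^2d\nu(y)\le\pi^2/k^2,\qquad|u|\le1. \tag{7}$$

For $|u|\ge1$, the extremal property of $T_k$ gives $|K_0(u,y)|\le(k+1)(2u)^k$. Hence $K=K_0+(k+1)(2u)^k$ is nonnegative, is positive at $u=1$, and satisfies (5). For $|u|\le1$, (6) follows from (7). For $|u|\ge1$, it follows from $K\le2(k+1)(2u)^k$ and $\Delta(u-y)\le2(2u)^d$. □

**Theorem 2.1.** Error of the Sum-of-Squares Bound. Assume (A1) and (A2). For every compact $E\subset\operatorname{int}\mathbb R^{m+1}_+$, there is a constant $C>0$ such that

$$\gamma_p(e)-C/p^2\le\gamma_p^\Sigma(e)\le\gamma_p(e),\qquad\text{for all } e\in E\text{ and all even }p.$$

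**Proof.** The second inequality is clear, and it suffices to prove the first for large $p$. By (A2), the $f_i$ have no common real zero. With (A1), this places all the numbers $\gamma_p(e)$ in an interval $[2t_0,t_1]$ with $t_0>0$.

Let $t\in[t_0,t_1]$, $g_i=f_i/(te_i)$, and $\rho=\min_x\|g(x)\|_p=\gamma_p(e)/t$. It is enough to show that

$$\sum_ig_i^p-1\notin\Sigma\ \Longrightarrow\ \rho\le1+C/p^2. \tag{8}$$

Here and below, constants are independent of $e,t,p$ and may change from line to line.

Assume the left side of (8), and take a functional from (F4). Add a small multiple of a Gaussian integral and normalize. This gives a linear functional $\ell$ with

$$\ell(1)=1,\qquad\ell>0\ \text{on }\Sigma\setminus\{0\},\qquad\sum_i\ell(g_i^p)<1 .$$

By (F1), $\ell(g_i^l)\le2$ for even $l\le p$. We shall split $\ell$ into functionals concentrated near single points and evaluate $g$ at their means.

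*Step 1: Moments.* Lemma 2.1 with $F=\sum f_i^2$ gives a fixed even $s$ with $x_j^2\preceq C(1+\sum_i g_i^2)^s$. Raising this to the power $l/2$ and using (F2), we get

$$x_j^l\preceq C^l\Big(1+\sum_i g_i^{sl}\Big),\qquad l=2,4,\dots$$

Hence $\ell(x_j^l)\le R^l$ for even $l\le p/s$, with $R$ constant. After a fixed dilation of the variables, we may assume that $R=1/8$. The coefficients of the $g_i$ remain uniformly bounded, and $\rho$ is unchanged.

Let $k$ be the largest even integer with $2n(k+d)\le p/s$. For large $p$, we have $p/C\le k\le p/2$. Call the monomial $(2x)^\alpha$ *negligible* if $k\le|\alpha|\le n(k+d)$. For such a monomial, (F2) gives $\ell((2x)^{2\alpha})\le4^{-2k}$. By the Cauchy–Schwarz inequality,

$$|\ell((2x)^\alpha a)|\le4^{-k}\ell(a^2)^{1/2},\qquad a\in\mathbb R[x]. \tag{9}$$

*Step 2: Localization.* Take $Q$ and $K$ from Lemmas 2.2 and 2.3, noting that $\eta$ is exponentially small in $p$. For $y\in[-1,1]^n$, put

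$$S_y(x)=\prod_jK(x_j,y_j)\in\Sigma\setminus\{0\},\qquad\Delta_y(x)=\sum_j\Delta(x_j-y_j).$$

Let $S=\int S_y\,d\nu^n(y)$. All integrands are polynomials in $(x,y)$, so integration commutes with $\ell$.

By (5), $S-1$ belongs to $\Sigma$ and is a combination of a bounded number of negligible monomials, with coefficients $O(k^n)$. By (5), (6), and (F1), $\int S_y\Delta_y\,d\nu^n$ is bounded, in the order $\preceq$, by $Ck^{-2}$ plus a combination of the same kind. Therefore

$$\ell(S)\ge1,\qquad\int\ell(S_y\Delta_y)\,d\nu^n\le C/p^2. \tag{10}$$

By (4) and (F1), $\ell(Q(g_i)^2)\le9[1+4^k\ell(g_i^{2k})]\le27\cdot4^k$. Now (9) and the upper bound in (3) yield

$$\ell\Big(S\sum_iQ(g_i)\Big)\le\sum_i\ell(g_i^p)+C\eta+Ck^n2^{-k}\le1+C/p. \tag{11}$$

*Step 3: Local Means.* Fix $y$, and define

$$\ell_y(a)=\ell(S_ya)/\ell(S_y),\qquad\xi_j=\ell_y(x_j),\qquad\zeta_i=\ell_y(g_i).$$

The functional $\ell_y$ is nonnegative on $\Sigma$, and $\ell_y(1)=1$.

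Let $r_i$ be $g_i$ minus its affine Taylor polynomial at $y$. It is a combination, with uniformly bounded coefficients, of monomials in $x-y$ of degrees between 2 and $d$. Each such monomial is a product $bb'$ of monomials of degrees between 1 and $d/2$. We have $\pm2bb'\preceq b^2+b'^2$, and $b^2,b'^2\preceq\Delta_y$ by (F2) and (F1). Thus $\pm r_i\preceq C\Delta_y$.

Since $\Delta$ lies above its tangents, (F1) gives $\Delta_y(\xi)\le\ell_y(\Delta_y)$. Hence

$$|g_i(\xi)-\zeta_i|=|r_i(\xi)-\ell_y(r_i)|\le C\ell_y(\Delta_y),$$

and consequently

$$\rho\le\|g(\xi)\|_p\le\|\zeta\|_p+C\ell_y(\Delta_y). \tag{12}$$

Write $\zeta=\|\zeta\|_p\,a$ with $\|a\|_p=1$. The lower bound in (3) and (F1) give

$$\sum_i\ell_y(Q(g_i))\ge\sum_i[a_i^p+pa_i^{p-1}(\zeta_i-a_i)]=1+p(\|\zeta\|_p-1). \tag{13}$$

*Step 4: Averaging.* From (12) and (13),

$$[1+p(\rho-1)]\,\ell(S_y)\le\ell\Big(S_y\sum_iQ(g_i)\Big)+Cp\,\ell(S_y\Delta_y).$$

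We may assume that $\rho\ge1$. Integrating over $y$ and using (10)–(11), we obtain $1+p(\rho-1)\le1+C/p$. This proves (8). □

**Remark 2.1.** Reweighting a functional by a sum of squares and then taking its mean is a known rounding device; see Ref. 19. The difficulty here is that $\ell(g_i^p)$ is controlled but $\ell(Sg_i^p)$ is not. This is why $z^p$ is replaced by $Q$, which has lower degree and still dominates the tangents needed in (13).

## 3. Equivalent Optimality Condition and Least Exponent

Put $\varphi_p(z)=(z^p-1)/p$. For all real $z$,

$$\varphi_{p+2}(z)-\varphi_p(z)=\frac{(z^2-1)^2}{2}\int_0^1u\,(1-u+uz^2)^{p/2-1}du\ \ge\ \frac{2(z^2-1)^2}{p(p+2)}. \tag{14}$$

Since $G_p/p=\sum_i\lambda_i\varphi_p(f_i/\theta_i)$, it follows that $G_p/p\preceq G_{p+2}/(p+2)$. Thus each of the properties $G_p\ge0$ and $G_p\in\Sigma$ persists when $p$ increases. Each also persists when $\theta_0$ decreases.

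**Theorem 3.1.** Sufficient and Necessary Condition for Optimality. Assume (A1) and (A2). Fix $\lambda\in\Lambda$, and let $L=\log(1/\min_i\lambda_i)$. There is a constant $C$ such that, for all $\theta_0>0$:

(i) if $G_p\ge0$ on $\mathbb R^n$ for some $p$, then $\theta_0\le v$;

(ii) if $\theta_0<v$, then $G_p\in\Sigma$ for every even $p\ge L/\log\psi(\theta_0)+C$.

In particular, a feasible point $x^0$ is optimal if and only if, for each $\theta_0\in(0,f_0(x^0))$, some $G_p$ is a sum of squares.

**Proof.** (i) If $\theta_0>v$, then $G_p(x^*)<0$ at a solution $x^*$, by (A2).

(ii) First let $v/2\le\theta_0<v$, and put $e_i=\theta_i\lambda_i^{-1/p}$. These vectors lie in a fixed compact subset of $\operatorname{int}\mathbb R^{m+1}_+$, and

$$G_p=\mathscr L_p(\cdot,e)^p-1,\qquad\log\gamma_p(e)\ge\log\psi(\theta_0)-L/p .$$

Let $C_1$ be the constant of Theorem 2.1, and let $c=C_1/L$. If $p\ge L/\log\psi(\theta_0)+c$, then

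$$\log\psi(\theta_0)\ge L/(p-c)>L/p+C_1/p^2 .$$

Hence $\gamma_p(e)>1+C_1/p^2$, so that $\gamma_p^\Sigma(e)>1$ and $G_p\in\Sigma$. The values $\theta_0<v/2$ are covered by taking $C=c+L/\log\psi(v/2)$. □

**Remark 3.1.** For equal weights, $L=\log(m+1)$, and this factor is sharp. Take $n=1$, $f_0=1+x^2$, and $f_i=x^2$, $\theta_i=1$ for $i\ge1$. Then $v=1$ and $\psi(\theta_0)=1/\theta_0$. For $\theta_0<1$, the inequality $G_p(0)\ge0$ already requires $p\ge\log(m+1)/\log\psi(\theta_0)$.

For a particular problem, nonnegativity may set in much earlier than this. The next theorem shows that the sum of squares then sets in earlier too.

**Definition 3.1.** A vector $\lambda\in\Lambda$ is a *Kuhn–Tucker weight* if there is a solution $x^*$ at which all the constraints are active and

$$\lambda_0\nabla f_0(x^*)/v+\sum_{i=1}^m\lambda_i\nabla f_i(x^*)/\theta_i=0 .$$

If some constraint is inactive at each solution, there are no Kuhn–Tucker weights. If the solution is unique and the constraint gradients there are linearly independent, there is at most one.

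**Theorem 3.2.** Bounded Increase of the Exponent. Assume (A1) and (A2), and let $\lambda\in\Lambda$ not be a Kuhn–Tucker weight. There is a constant $C$ such that, for all $\theta_0>0$ and all even $p$,

$$G_p\ge0\text{ on }\mathbb R^n\ \Longrightarrow\ G_q\in\Sigma\ \text{ for every even }q\ge p+C .$$

**Proof.** Suppose not. Then there is a sequence of triples $(\theta_0,p,q)$ with $G_p\ge0$, $G_q\notin\Sigma$, and $q-p\to\infty$. By increasing $p$, we may also arrange that $\epsilon=(q-p)/q\to0$. Theorem 3.1 and the monotonicity of $\psi$ force $\theta_0\to v$.

Let $x$ minimize $G_q$, and put $a_i=[f_i(x)/\theta_i]^q$. We have $G_q\ge0$ and $G_q\notin\Sigma$. Theorem 2.1, applied with $e_i=\theta_i\lambda_i^{-1/q}$, therefore gives

$$1\le\sum_i\lambda_ia_i\le(1+C_1/q^2)^q\le1+C_2/q. \tag{15}$$

The inequality $G_p(x)\ge0$ reads $\sum_i\lambda_ia_i^{1-\epsilon}\ge1$. Subtracting,

$$\sum_i\lambda_i\,\frac{a_i-a_i^{1-\epsilon}}{\epsilon}\le\frac{C_2}{q-p}\to0. \tag{16}$$

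By (15) and (A1), along a subsequence $a_i\to\bar a_i$ and $x\to\bar x$. The quotient $(a-a^{1-\epsilon})/\epsilon$ tends to $a\log a$ uniformly on bounded subsets of $[0,\infty)$. Hence

$$\sum_i\lambda_i\bar a_i=1,\qquad\sum_i\lambda_i\bar a_i\log\bar a_i\le0 .$$

Since $a\log a$ is strictly convex, $\bar a_i=1$ for every $i$.

It follows that $|f_0(\bar x)|=v$ and $|f_i(\bar x)|=\theta_i$ for $i\ge1$. So $\bar x$ is a solution, and by (A2) all the constraints are active there. Finally, $\nabla G_q(x)=0$ says that

$$\sum_i\lambda_ia_i\nabla f_i(x)/f_i(x)=0 .$$

Passing to the limit shows that $\lambda$ is a Kuhn–Tucker weight, a contradiction. □

## 4. Semidefinite Duality Theory

**Definition 4.1.** Dual Problem of Order $p$. Let $v_p\ge0$ be the $p$th root of the value of

$$(\mathrm D_p)\qquad\sup\ t,\qquad\text{s.t. } f_0^p-t+\sum_{i=1}^m\mu_i(f_i^p-\theta_i^p)\in\Sigma,\quad\mu\in\mathbb R^m_+ .$$

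This is a semidefinite program with one Gram matrix and $m$ scalar multipliers, and $(t,\mu)=(0,0)$ is feasible. Unlike the first dual problem of Ref. 1, it can be written down without knowing $v$.

**Theorem 4.1.** Weak Duality and Zero Duality Gap. Under (A1) and (A2), $v_p\le v$ and $v_p\to v$. If in addition $w(\kappa\theta)\ge v-O(\kappa-1)$ as $\kappa\downarrow1$, then $v-v_p=O(1/p)$.

**Proof.** Evaluating the constraint of $\mathrm D_p$ at a solution of $\mathrm P_0$ gives $t\le v^p$. If $G_p\in\Sigma$, multiplication by $\theta_0^p/\lambda_0$ shows that $v_p\ge\theta_0$. Hence $v_p\to v$ by Theorem 3.1.

For the rate, take equal weights and $\kappa=(m+1)^{1/(p-C)}$, with $C$ from Theorem 3.1 and $p>C$. If $0<\theta_0<w(\kappa\theta)/\kappa$, then $\psi(\theta_0)>\kappa$, and Theorem 3.1(ii) applies. Thus $v_p\ge w(\kappa\theta)/\kappa\ge v-O(1/p)$. □

To reach $\theta_0=v$, we use two theorems of Scheiderer. Let $M_R=\Sigma+(R^2-\|x\|^2)\Sigma$, and let $h$ be a polynomial that is nonnegative on the ball $\|x\|\le R$.

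**(F6)** (Ref. 20) If $h$ has finitely many zeros in the ball, all interior and all with positive definite Hessian, then $h\in M_R$.

**(F7)** (Ref. 21) If $n\le2$, then $h\in M_R$.

The following lemma removes the multiplier of the ball. The univariate polynomial in its proof is similar to one of Reznick; see Example 3.4 of Ref. 11.

**Lemma 4.1.** Let $\theta_0>0$ and $g_i=f_i/\theta_i$. Let $z_i\in[-1,1]$ and $\omega_i(z)=(z^2-z_i^2)^2$, $i=0,\dots,m$. Every sufficiently large $R$ has the following property. For each $h\in M_R$ and $\epsilon>0$, there are univariate polynomials $\tau_i$ such that

$$\tau_i\le\epsilon\,\omega_i\ \text{ on }[-2,2],\qquad h+\sum_i\tau_i(g_i)\in\Sigma .$$

**Proof.** Put $u_i=\omega_i/16$, so that $0\le u_i\le1$ on $[-2,2]$. Let

$$F=(m+1)^{-1}\sum_iu_i(g_i).$$

This is a sum of squares, and it is coercive by (A1). Take $R$ so large that $\|x\|<R$ on $\{F\le1\}$. By (F5), $R^2-\|x\|^2\in\Sigma+(1-F)\Sigma$. Hence $h=\sigma_0+\sigma_1(1-F)$ with $\sigma_0,\sigma_1\in\Sigma$.

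For even $N$, the polynomial $1-z+z^N/N$ is positive on $\mathbb R$. Therefore $h+\sigma_1F^N/N\in\Sigma$. By Lemma 2.1 and (F2), $\sigma_1\preceq A(1+F^s)$ for some $A$ and some even $s$, both independent of $N$. Also by (F2), $F^l\preceq\sum_iu_i(g_i)^l$ for even $l$. So the required membership holds with

$$\tau_i=(A/N)(u_i^N+u_i^{N+s}).$$

On $[-2,2]$, we have $\tau_i\le2Au_i/N$, which is at most $\epsilon\omega_i$ for large $N$. □

**Theorem 4.2.** Strong Duality. Assume (A1) and (A2), and let $\mathrm P_0$ have a unique solution $x^*$. Put $\theta_0=v$, $g_i=f_i/\theta_i$, and $I=\{i\ge0:g_i(x^*)=1\}$. Suppose that there are $\lambda_i>0$, $i\in I$, with sum 1, such that:

(a) $\sum_{i\in I}\lambda_i\nabla g_i(x^*)=0$;

(b) $\sum_{i\in I}\lambda_i\nabla^2g_i(x^*)$ is positive definite on $\{u:\nabla g_i(x^*)^Tu=0,\ i\in I\}$.

Then there is $\kappa\in(0,1)$ such that, for all large even $p$,

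$$\sum_{i\in I}\lambda_ig_i^p+\sum_{j\notin I}(\kappa g_j)^p-1\in\Sigma. \tag{17}$$

Consequently, $v-v_p=O(\kappa^p)$. If all the constraints are active, then $v_p=v$ and the supremum in $\mathrm D_p$ is attained, for all large even $p$.

**Proof.** Let $z_i=g_i(x^*)$. By (A2), $|z_j|<1$ for $j\notin I$.

We claim that, for some $\beta\in(1,2)$, the point $x^*$ is the only solution of

$$|g_i(x)|\le1,\ \ i\in I,\qquad|g_j(x)|\le\beta,\ \ j\notin I. \tag{18}$$

Otherwise, there are solutions $x\ne x^*$ of (18) for a sequence $\beta\downarrow1$. They are bounded by (A1), and their cluster points solve $\mathrm P_0$, so they converge to $x^*$. Eventually they satisfy $|g_j(x)|<1$ for $j\notin I$, and then they solve $\mathrm P_0$ themselves. This contradicts uniqueness.

Take $\omega_i$ and $R>\|x^*\|$ as in Lemma 4.1, and define

$$h_q=\sum_{i\in I}\lambda_i\varphi_q(g_i)+\sum_{j\notin I}\omega_j(g_j)\,\varphi_q(g_j/\beta).$$

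By (14), $h_q$ is nondecreasing in $q$. By the choice of $\beta$, $h_q(x)\to\infty$ for each $x\ne x^*$. At $x^*$, the polynomial $h_q$ and its gradient vanish, and its Hessian is

$$\sum_{i\in I}\lambda_i\nabla^2g_i+(q-1)\sum_{i\in I}\lambda_i\nabla g_i\nabla g_i^T+O(1/q).$$

By (b) and Finsler's lemma, this is positive definite for large $q$. By monotonicity, all $h_q$ with $q$ large are then positive on one fixed punctured open neighborhood of $x^*$. The increasing open sets $\{h_q>0\}$ cover the rest of the ball $\|x\|\le R$, which is compact. We can therefore fix $q$ such that (F6) applies, and $h_q\in M_R$.

Choose $1<\beta'<\beta$ and $1/\beta'<\kappa<1$. Apply Lemma 4.1 to $h_q$ with

$$0<\epsilon\le\min\Big\{\min_{i\in I}\frac{2\lambda_i}{q(q+2)},\ -\varphi_q(\beta'/\beta)\Big\}.$$

For all large $p$ and all real $z$, we then have

$$\lambda_i\varphi_q(z)+\tau_i(z)\le\lambda_i\varphi_p(z),\qquad i\in I, \tag{19}$$

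$$\omega_j(z)\varphi_q(z/\beta)+\tau_j(z)\le(\kappa z)^p/p,\qquad j\notin I. \tag{20}$$

Indeed, (19) holds on $[-2,2]$ by (14), and the left side of (20) is nonpositive on $[-\beta',\beta']$. Outside these intervals, the right sides exceed any fixed polynomial once $p$ is large.

Substitute the $g_i$ in (19)–(20), use (F1), and add. The left sides sum to $h_q+\sum_i\tau_i(g_i)\in\Sigma$, which proves (17).

Finally, multiply (17) by $v^p/\lambda_0$. This shows that $t=v^p(1-m'\kappa^p/\lambda_0)$ is feasible for $\mathrm D_p$, where $m'$ is the number of inactive constraints. The remaining assertions follow from weak duality. □

**Theorem 4.3.** Two Variables. Assume (A1) and (A2). Let $n\le2$, $\lambda\in\Lambda$, and $\theta_0>0$. If $G_q\ge0$ on $\mathbb R^n$ for some even $q$, then $G_p\in\Sigma$ for all large even $p$.

**Proof.** By (F7), $h=G_q/q$ lies in $M_R$ for every $R$. Apply Lemma 4.1 with all $z_i=1$ and $\epsilon=2\min_i\lambda_i/[q(q+2)]$. Then (19) holds for every $i$ and all large $p$. Hence $G_p/p\succeq h+\sum_i\tau_i(g_i)\succeq0$. □

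## 5. Illustrative Examples

**Example 5.1.** The example of Ref. 1 is to minimize $f_0=1-x_1x_2$ subject to $f_1=x_1+4x_2\le1$ and $x\ge0$. We enter the sign constraints as $1-x_j\le1$. The optimal value is $15/16$, while the linear Lagrangian dual has value $-\infty$. The identity

$$\frac{15}{17}\Big(\frac{f_0}{15/16}\Big)^2+\frac2{17}f_1^2-1=\frac1{255}(1-16x_1x_2)^2+\frac2{17}(x_1-4x_2)^2$$

shows that already $v_2=v$.

**Example 5.2.** Uniqueness is needed in Theorem 4.2, and the rate in Theorem 4.1 is sharp. Minimize $2-x^2$ subject to $1+x\le2$ and $1-x\le2$. There are two nondegenerate solutions $\pm1$, and $v=1$. Also, $w(\kappa\theta)=2-(2\kappa-1)^2$ for $\kappa\ge1$.

Average the constraint of $\mathrm D_p$ over the two points $x=\pm(1+1/p)$. For $i=1,2$, the average of $f_i^p$ is $[(2+1/p)^p+p^{-p}]/2<2^p$. Hence $t\le f_0(1+1/p)^p$, and $v_p\le1-2/p$ for $p\ge4$.

**Example 5.3.** Let $n=3$, and let

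$$M=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2$$

be the Motzkin form, which is nonnegative and not in $\Sigma$. Take $m=1$, $f_0=f_1=1+M+\|x\|^8$, and $\theta_0=\theta_1=1=v$. Then $G_p=f_0^p-1\ge0$ for every $p$.

The homogeneous part of lowest degree of $G_p$ is $pM$, so $G_p\notin\Sigma$. Thus Theorem 4.3 fails for $n=3$. Every $\lambda$ is a Kuhn–Tucker weight here, so neither the exception in Theorem 3.2 nor condition (b) in Theorem 4.2 can be dropped.

**Example 5.4.** Without (A1), criterion (1) can hold while no $G_p$ is a sum of squares. Let $x=(a,b)\in\mathbb R^3\times\mathbb R^3$, and put $\langle a,b\rangle=a_1b_1+a_2b_2-a_3b_3$. Take

$$f_0=1+\langle b,b\rangle,\quad f_1=1+\langle a,a\rangle,\quad f_2=\langle a,b\rangle^2,\quad\theta=(1/2,1/4).$$

The form is not negative definite on any plane. Hence $\langle a,a\rangle<0$ implies $\langle b,b\rangle\ge\langle a,b\rangle^2/\langle a,a\rangle$. It follows that

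$$w(\kappa\theta)\ge1-\kappa/(4-2\kappa),\qquad1\le\kappa<2 .$$

Equality holds for $\kappa=1$, at $a=b=(0,0,2^{-1/2})$, and every solution has $f_1=1/2$. Thus $v=1/2$ and (A2) holds. Letting $\kappa\downarrow1$ shows that $\psi(\theta_0)>1$ for $\theta_0<v$. For such $\theta_0$, the polynomial $G_p$ is positive for large $p$.

Suppose that $G_p=\sum_jh_j^2$ for some $p,\theta_0,\lambda$. The polynomial $G_p$ is invariant under the connected Lorentz group $\Gamma\cong PSL_2(\mathbb R)$, acting on $a$ and $b$ together. Along an orbit of a unipotent one-parameter subgroup, each $h_j$ is a bounded polynomial in the parameter, hence constant. These subgroups generate $\Gamma$, so each $h_j$ is invariant under $\Gamma$.

The rotation $\operatorname{diag}(-1,-1,1)\in\Gamma$ maps the complex point $a=(\mathrm i,0,0)$, $b=(0,\mathrm i,0)$ to its conjugate. Each $h_j$ is therefore real at this point, and $G_p\ge0$ there. But $f_0=f_1=f_2=0$ at this point, so $G_p=-1$, a contradiction.

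## 6. Concluding Remarks

Under (A1) and (A2), raising the exponent of the Minkowski Lagrangian closes the duality gap in the limit and also makes the dual bounds checkable by polynomial identities. Away from the Kuhn–Tucker weights, the second effect lags behind the first by a bounded number of steps.

The constants depend on the data, in particular through Lemma 2.1, and we have not estimated them. We do not claim that $\mathrm D_p$ is more efficient than relaxations with polynomial multipliers. Example 5.2 shows that constant multipliers can limit the rate to $1/p$.

Two questions remain open. We do not know whether the order $p^{-2}$ in Theorem 2.1 is best possible, although it suffices for the sharp exponents of Section 3. We also have no characterization of the noncoercive data for which the conclusions survive.
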